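# Distributed Estimation of Symmetric Properties with Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Samples from an unknown distribution on $d$ symbols are divided among data holders. Each holder has its own dataset size and privacy budget, and none trusts the analyst. We determine how accurately the analyst can estimate properties of the form $\sum_i\varphi(p_i)$ on large alphabets.

The answer is governed by one explicit quantity, the *effective dataset size*. For every Lipschitz $\varphi$, it characterizes the minimax error over all interactive protocols, up to constant factors in the error and the dataset sizes and an additive term polynomially small in $d$. A single non-interactive protocol, which does not depend on $\varphi$, is optimal for all these properties at once.

We obtain sharp rates for entropy, mutual information, support size, distance to uniformity and the sorted distribution. They reveal a regime that appears in neither the central nor the local model. For entropy, $M$ equal holders with budget $\varepsilon$ do as well as a non-private curator exactly when $M\lesssim\log d/\log(2/\varepsilon)$. Further holders then add almost nothing until $M$ reaches $\varepsilon^{-2}\log d$.

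## 1 Introduction

Many analyses depend on a distribution only through the multiset of its probabilities. Entropy is the standard example, and the scores used to learn Bayesian Networks are sums and differences of entropies. Without privacy, such properties can be estimated from fewer records than there are symbols. Sensitive records, however, are often held by several institutions, each of which must protect its own dataset.

Digalakis [7] studies this model and asks what the holders should share with the analyst. He analyzes the plug-in entropy of the sum of their noisy histograms. He shows that its bias matches that of the non-private plug-in estimator when all symbols are sufficiently frequent. In particular, each holder needs many more than $d/\varepsilon^2$ records. This leaves open what the best protocol achieves, what it should share, and whether interaction helps. We answer these questions for all additive symmetric properties together.

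### 1.1 The Value of Distributed Data

Let holder $j$ have $n_j$ records and budget $\varepsilon_j$. For a symbol of probability $x$, imagine that each holder independently survives with probability $\min\{1,\varepsilon_j^2n_jx\}$, and let $S_x$ be the total number of records of the survivors. The *effective dataset size* $N(x)$ is defined by

$$\mathbb E\big[d^{\,S_x/N(x)}\big]=d .$$

Let $\Delta$ solve $\Delta N(\Delta)=\log d$, and put $N_0=N(\Delta)$ and $N_1=N(\max\{\Delta,1/d\})$. In the ranges specified in Theorem 5.1, the minimax errors have the following orders.

| Property | Minimax error |
|---|---|
| Entropy, mutual information | $d/(N_0\log d)$ |
| Density (support size divided by $d$) | $\exp\big(-\Theta(\sqrt{N_0\log d/d})\big)$ |
| Distance to uniformity, sorted distribution | $\sqrt{d/(N_1\log d)}$ |

These are the non-private formulas, with the number of records replaced by an effective size. For $M$ holders with $m$ records and budget $\varepsilon$ each,

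$$N_0\asymp\begin{cases} m\cdot\min\Big\{M,\ \dfrac{\log d}{\log\big(2\log d/(M\varepsilon^2)\big)}\Big\}, & M\varepsilon^2\le\log d,\\[3mm] m\,\varepsilon\sqrt{M\log d}, & M\varepsilon^2\ge\log d.\end{cases}\tag{1}$$

As holders are added, $N_0$ first grows linearly. It then reaches a plateau: between $M=\log d/\log(2/\varepsilon)$ and $M=\varepsilon^{-2}\log d$, it gains only a factor of order $\log(2/\varepsilon)$. After that it grows like $\sqrt M$.

### 1.2 Organization & Contributions

- In **Section 2**, we describe the model, review earlier work and state the main theorem.
- In **Section 3**, we give the protocol. For each symbol, a holder shares a noisy count and a noisy value of $a^{\text{count}}$, where $a$ is a public random complex number.
- In **Section 4**, we prove the matching lower bound for arbitrary interactive protocols.
- In **Section 5**, we derive the rates above.
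- In **Section 6**, we state the limitations of our results.

## 2 Differential Privacy in the Distributed Model

### 2.1 Basic Definitions & Theorems

| Notation | Description |
|---|---|
| $p=(p_1,\dots,p_d)$ | Unknown distribution |
| $D_j$ | Dataset of holder $j\in\{1,\dots,M\}$: $n_j$ independent draws from $p$ |
| $\varepsilon_j\in(0,1]$ | Privacy budget of holder $j$ |
| $c_{ij}$ | Number of occurrences of symbol $i$ in $D_j$ |
| $L,\ K$ | $L=\log d$ and $K=\lceil4L\rceil$ |
| $\beta,\ \gamma$ | The constants $10^{-3}$ and $10^{-4}$ |

Logarithms are natural, and $d$ exceeds a sufficiently large absolute constant. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Every $o(1)$ is as $d\to\infty$, uniformly in the other parameters.

**Definition 2.1 (Private protocol).** The holders and the analyst exchange public messages for any finite number of rounds. A holder's message may depend on its dataset, its private coins and all earlier messages. The protocol is *private* if, for every $j$ and all datasets, replacing one record of $D_j$ changes the probability of any set of transcripts by a factor of at most $e^{\varepsilon_j}$.

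The central model is the case $M=1$. The fully interactive local model is the case in which every $n_j=1$.

**Definition 2.2 (Minimax error).** For $\varphi:[0,1]\to\mathbb R$, let $\Phi(p)=\sum_i\varphi(p_i)$. The minimax error $\mathcal E(\Phi)$ is the infimum of all $\alpha$ such that some private protocol estimates $\Phi(p)$ within $\alpha$, with probability at least $2/3$, for every $p$.

We use the Laplace mechanism [8] and the following classical facts [6, 18]. Here $P$ denotes a polynomial of degree at most $K$.

- **(A1)** (Bernstein, Markov) Suppose $|P|\le1$ on $[-1,1]$. Then $|P(z)|\le e^{K\sqrt{2\delta}}$ for complex $z$ within distance $\delta$ of $[-1,1]$, and $|P'|\le K^2$ on $[-1,1]$.
- **(A2)** (Timan) For 1-Lipschitz $f$ on $[-1,1]$, some $P$ satisfies $|f(y)-P(y)|\lesssim\sqrt{1-y^2}/K+K^{-2}$.
- **(A3)** The best uniform approximation error is of order $1/K$ for $|y|$ on $[-1,1]$, and of order $K^{-2}$ for $y\log y$ on $[0,1]$.
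- **(A4)** (Duality) Let $f$ and $v>0$ be continuous on a compact interval. Then $\min_P\max|f-P|/v=\max_\nu|\int f\,d\nu|$, where $\nu$ ranges over signed measures that annihilate every $P$ and have $\int v\,d|\nu|=1$.

### 2.2 Property Estimation with Differential Privacy

Without privacy, Valiant and Valiant [19] relate estimators of symmetric properties to lower bounds by duality. Polynomial approximation and moment matching give the sharp rates for entropy [15, 20], support size [21] and $\ell_1$ distance [14]. Han, Jiao and Weissman [10] and Hao and Orlitsky [11] apply these tools on local windows to treat many properties at once. We take from this literature the local windows, the moment-matching priors and the idea of fitting one distribution to all the statistics. Complex-analytic methods for a related problem appear in [17].

Acharya et al. [1] show that privacy is nearly free for entropy and support size when there is a trusted curator. Ghazi et al. [9] study these properties in the pan-private and shuffle models.

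In the local model, Bravo-Hermsdorff et al. [3] estimate several entropies. Butucea and Issartel [4] study power sums, and ask for a method of fuzzy hypotheses that applies to all mechanisms. The closest work is by Issartel [13]. It gives general lower bounds for additive functionals in the local model, and determines the non-asymptotic rate for entropy up to logarithmic factors, also under sequential interaction.

For holders with unequal sizes and budgets, Cai, Chakraborty and Vuursteen [5] find the rates of nonparametric regression. Those rates depend on sums of the form $\sum_j\min\{n_j,\varepsilon_j^2n_j^2x\}=\mathbb ES_x$. In our problem an exponential moment of $S_x$ replaces its mean, and this causes the plateau in (1). To our knowledge, no sharp rates for the properties above were known between the central and local models.

### 2.3 Our Approach: The Effective Dataset Size

Put $\rho_j(x)=\min\{1,\varepsilon_j^2n_jx\}$. The definition of $N=N(x)$ reads

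$$\sum_j\psi_j=L,\qquad\text{where}\quad\psi_j=\log\big(1+\rho_j(x)(e^{u_j}-1)\big),\quad u_j=\frac{n_jL}{N}.\tag{2}$$

For $x>0$, the sum decreases strictly from $\infty$ to $0$ as $N$ grows. Hence $N(x)$ is well defined, continuous, nondecreasing and at most $\sum_jn_j$. It follows that $\Delta$ is unique. For $x\ge0$, write $\bar x=\max\{x,\Delta\}$ and define the *resolution*

$$h(x)=\sqrt{\bar xL/N(\bar x)} .$$

These definitions make sense for real $n_j>0$. A subscript $t$ means that every $n_j$ is replaced by $tn_j$. By substitution,

$$N_t(x)=tN(tx),\qquad\Delta_t=\Delta/t,\qquad h_t(x)=h(tx)/t .$$

**Lemma 2.1.** Let $t\ge1$.

1. $N(tx)\le tN(x)$.
2. The function $h$ is nondecreasing, $h(tx)\le\sqrt t\,h(x)$, and $\Delta\le h(x)\le\sqrt{\bar x\Delta}\le\bar x$.
3. $\sum_j\rho_j(\Delta)n_j\ge\frac12N_0\min_j\varepsilon_j^2$.

*Proof.* Part 1 follows from $\rho_j(tx)\le t\rho_j(x)$ and $t(e^{u/t}-1)\le e^u-1$. Part 2 follows from part 1, the monotonicity of $N$, and $h(\Delta)=\Delta$.

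For part 3, take $x=\Delta$, so that $u_j=n_j\Delta$. If $u_j\le1$, then $\psi_j\le2\rho_ju_j$. Otherwise $\rho_j\ge\varepsilon_j^2$ and $\psi_j\le u_j$. In both cases $\psi_j\le2\rho_ju_j/\varepsilon_j^2$, and we sum over $j$. ∎

We measure the difficulty of $\varphi$ by its polynomial approximation error at this resolution:

$$\omega_t(\varphi)=\sup_{0\le x\le1}\ \min_{\deg P\le K}\ \max_{y\in[x,\,x+h_t(x)]\cap[0,1]}\frac{|\varphi(y)-P(y)|}{y+1/d}.$$

**Theorem 2.2 (Main theorem).** There is an absolute integer constant $C$ with the following property. Assume that $\varepsilon_j\ge d^{-\gamma}$ for all $j$, and that $N_0\ge d^{1-\gamma}$.

1. Algorithm 1 is private and non-interactive, and it outputs a distribution $q$. For every $p$, with probability $1-o(1)$, all 1-Lipschitz $\varphi$ simultaneously satisfy
$$|\Phi(q)-\Phi(p)|\le4\,\omega_{1/C}(\varphi)+d^{-\gamma}.$$
2. Every 1-Lipschitz $\varphi$ satisfies
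$$\mathcal E(\Phi)\ge\tfrac1{10}\,\omega_C(\varphi)-d^{-\gamma}.$$

Consequently, if holder $j$ is given $C^2n_j$ records, Algorithm 1 estimates every such $\Phi$ within $40\,\mathcal E(\Phi)+41d^{-\gamma}$, where $\mathcal E$ refers to the original sizes.

The hypotheses of Theorem 2.2 remain in force in Sections 3 and 4. They imply $\Delta\le Ld^{\gamma-1}$.

## 3 Sharing the Noisy Powers

The analyst will estimate sums $\sum_ie^{-sp_i}$ for a short list of complex frequencies $s$. Multiplying the values $a^{c_{ij}}$ over a set $A$ of holders gives $a$ raised to their pooled count. Its expectation is $(1-(1-a)p_i)^{n_A}$, where $n_A=\sum_{j\in A}n_j$. This is close to $e^{-sp_i}$ when $a=1-s/n_A$.

Multiplication also amplifies the noise. We control it by averaging over many sets with nearly the same $n_A$ and small overlaps.

### 3.1 Pooling the Data Holders

**Lemma 3.1.** For every $x\ge\Delta$, there are an integer $N^*\ge\beta N(x)/2$ and a random set $A$ of holders with the following properties.

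- We always have $N^*\le n_A\le(1+d^{-1/20})N^*$.
- If $A'$ is an independent copy of $A$, and $v_j=L/(xN(x)\varepsilon_j^2)$, then
$$\mathbb E\prod_{j\in A\cap A'}(1+v_j)\le d^{1/8}.$$

*Proof.* We use the notation of (2). If some $u_j>\beta L$, take $A=\{j\}$ and $N^*=n_j$. This suffices because $xN(x)\ge L$, so $v_j\le d^{2\gamma}$.

Otherwise, include each holder independently with probability $g_j=\beta\psi_j/u_j\le1$, and put $U=\sum_{j\in A}u_j=n_AL/N$. Then $\mathbb EU=\beta L$ and $\mathbb EU^2\le2(\beta L)^2$. The Paley–Zygmund and Markov inequalities give

$$\mathbb P(\beta L/2\le U\le16\beta L)\ge\tfrac18-\tfrac1{16}.$$

Split this range into at most $8d^{1/20}$ intervals whose endpoints have ratio at most $1+d^{-1/20}$. One of them has probability at least $d^{-1/20}/128$. Condition $A$ on $U$ lying in that interval, and let $N^*$ be the smallest possible value of $n_A$. The first property holds.

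For the second, write $1+v_j\le e^{u_j}(1+v_je^{-u_j})$. On the conditioning event, the factors $e^{u_j}$ over $A\cap A'$ multiply to at most $d^{16\beta}$. Since $v_j\le u_j/\rho_j$ and $\psi_j\le\rho_ju_je^{u_j}$, we have $g_j^2v_je^{-u_j}\le\beta^2\psi_j$. Before conditioning, therefore,

$$\mathbb E\prod_{j\in A\cap A'}(1+v_je^{-u_j})=\prod_j\big(1+g_j^2v_je^{-u_j}\big)\le d^{\beta^2}.$$

The required expectation is at most $(128d^{1/20})^2d^{16\beta+\beta^2}\le d^{1/8}$. ∎

### 3.2 Picking the Frequencies

Fix $\theta=\beta^2/200$ and $B=41/\theta$. Let $C$ be an integer that is at least $576B^2/\beta^2$ and at least $e^{30}$. Put

$$\tilde h=h_{1/C},\qquad\tilde\Delta=C\Delta,\qquad\tau=\tilde\Delta d^\beta,\qquad J=\lceil L\rceil .$$

Symbols with probability above $\tau$ will be handled by an ordinary noisy histogram.

Starting from $x_0=0$, define

$$w_l=\theta\tilde h(x_l),\qquad x_{l+1}=x_l+w_l,\qquad W_l=[x_l,\,x_l+\tilde h(x_l)].$$

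Let $l^*$ be the last index with $W_l\subseteq[0,\tau]$. Lemma 2.1 applies to $\tilde h$ and gives $w_l\le w_{l+1}\le2w_l$. For $l\le l^*$, put

$$X_l=\max\{x_l,\tilde\Delta\},\qquad\sigma_l=\frac{\beta L}{2X_l},\qquad T_l=\frac{4X_l}{\beta},\qquad k_l=\frac{10JT_l}{\pi w_l}.$$

The list $\mathcal S$ consists of the frequencies

$$s=\sigma_l-2\pi\mathrm ik/T_l,\qquad 0\le l\le l^*,\quad k\in\mathbb Z,\quad|k|\le k_l,$$

indexed by $(l,k)$. Since $\tilde h\ge\tilde\Delta$, we have $l^*\lesssim d^\beta$ and $k_l\lesssim Ld^\beta$. Thus $|\mathcal S|\le d^{3\beta}$.

A frequency of level $l$ satisfies $|s|\le BL/\tilde h(x_l)$. Together with $N_{1/C}\le N/C$, this gives

$$|s|\le\frac{BL}{\tilde\Delta},\qquad|s|^2\le\frac{\beta^2L\,N(X_l)}{576X_l}.\tag{3}$$

Let $N_l^*$ and $A_l$ be given by Lemma 3.1 at $x=X_l$, and set $a_s=1-s/N_l^*$. By (3), $|s|^2\le2\sigma_lN_l^*$, and therefore

$$|a_s|\le1,\qquad|1-a_s|^2\le\frac{L}{144X_lN(X_l)}.\tag{4}$$

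The next lemma turns local polynomial approximations into one short sum of exponentials. Its cutoff functions are a standard device [12].

**Lemma 3.2.** Let $\varphi$ be 1-Lipschitz, and put $\varphi_0(y)=\varphi(\min\{y,\tau\})-\varphi(\tau)$. There are coefficients $b_s$ with $\sum_{s\in\mathcal S}|b_s|\le\tilde\Delta d^{8\beta}$ such that, for all $y\in[0,1]$,

$$\Big|\varphi_0(y)-\sum_{s\in\mathcal S}b_se^{-sy}\Big|\le\omega_{1/C}(\varphi)\,(y+1/d)+2d^{-\beta/2}y+d^{-3/2}.$$

*Proof.* **Step 1: a partition of unity.** Let $G_l$ be the distribution function of a sum of $J$ independent uniform variables of width $w_l/(2J)$. Position it to rise from $0$ to $1$ on $[x_l,x_l+w_l/2]$ when $l\ge1$, and on $[-w_0/2,0]$ when $l=0$.

The function $\chi_l=G_l-G_{l+1}$ takes values in $[0,1]$. On $y\ge0$, it is supported in $[x_l,x_l+2w_l]\subseteq W_l$. Placing one derivative on each uniform density gives

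$$|\chi_l^{(r)}|\le2(4J/w_l)^r\qquad(r\le J).$$

Let $P_l$ be the best weighted approximation to $\varphi_0$ on $W_l$, as in the definition of $\omega_{1/C}$. For $y\ge0$,

$$\varphi_0-\sum_{l\le l^*}P_l\chi_l=\sum_{l\le l^*}(\varphi_0-P_l)\chi_l+\varphi_0G_{l^*+1}.$$

The sum on the right is at most $\omega_{1/C}(\varphi)(y+1/d)$ in absolute value. The last term vanishes unless $0\le\tau-y\le\tilde h(\tau)\le\tau d^{-\beta/2}$, so it is at most $2d^{-\beta/2}y$.

**Step 2: derivative bounds.** Comparing $P_l$ with the zero polynomial shows that its weighted error is at most $d\tau$. Hence $|P_l|\le\tau(2+d\tau)\le\tilde\Delta d^{3\beta}$ on $W_l$.

Consider complex $z$ within $w_l$ of the support of $\chi_l$. It lies within $2w_l$ of $W_l$, so (A1) increases this bound by a factor of at most $e^{K\sqrt{8\theta}}\le d^\beta$. Also $\operatorname{Re}z\le2X_l$, so $|e^{\sigma_lz}|\le d^\beta$.

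By Cauchy's estimate, the $r$-th derivative of $P_l(y)e^{\sigma_ly}$ on the support of $\chi_l$ is at most $\tilde\Delta d^{5\beta}(J/w_l)^r$, for $r\le J$. For $F_l(y)=P_l(y)e^{\sigma_ly}\chi_l(y)$, Leibniz's rule now gives

$$|F_l|\le\tilde\Delta d^{5\beta},\qquad|F_l^{(J)}|\le2\tilde\Delta d^{5\beta}(5J/w_l)^J.$$

**Step 3: Fourier truncation.** The support of $F_l$ lies inside $(-T_l/2,T_l/2)$. Expand its $T_l$-periodic extension in a Fourier series. The $k$-th coefficient is at most $\tilde\Delta d^{5\beta}$. By $J$ integrations by parts, it is also at most $2\tilde\Delta d^{5\beta}4^{-J}(k_l/|k|)^J$. The terms with $|k|>k_l$ therefore sum to $O(\tilde\Delta d^{5\beta-1}(1+k_l))$.

Keep the other terms and multiply by $e^{-\sigma_ly}$. This approximates $P_l\chi_l$ within the same error on $[0,T_l/2]$. For $y>T_l/2$, we have $P_l\chi_l=0$ and $e^{-\sigma_ly}\le1/d$, so an error bound of the same order holds.

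Summing over $l$ gives an error of at most $\tilde\Delta d^{8\beta-1}\le d^{-3/2}$. The coefficients sum in absolute value to at most $|\mathcal S|\tilde\Delta d^{5\beta}$. ∎

### 3.3 Estimator & Privacy Analysis

> **Algorithm 1: Sharing the Noisy Powers**
>
> 1. Public randomness assigns each symbol $i$ an independent uniform label $s_i\in\mathcal S$.
> 2. For every $i$, holder $j$ sends
> $$Z_{ij}=c_{ij}+\mathrm{Laplace}(0,4/\varepsilon_j),\qquad Y_{ij}=a_{s_i}^{\,c_{ij}}+|1-a_{s_i}|\,(\eta_{ij}+\mathrm i\eta'_{ij}),$$
> where $\eta_{ij},\eta'_{ij}\sim\mathrm{Laplace}(0,6/\varepsilon_j)$. All noise variables are independent.
> 3. For every symbol $i$, and every $s\in\mathcal S$ of level $l$, the analyst computes
> $$\hat p_i=\frac{\sum_j\rho_j(\Delta)Z_{ij}}{\sum_j\rho_j(\Delta)n_j},\qquad\hat U(s)=|\mathcal S|\sum_{i:\,s_i=s}\mathbb E_{A_l}\prod_{j\in A_l}Y_{ij}.$$
> 4. The analyst returns a distribution $q$ satisfying
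> $$\max_{s\in\mathcal S}\Big|\hat U(s)-\sum_ie^{-sq_i}\Big|\le\frac{d^{-1/40}}{\tilde\Delta},\qquad\sum_i\big|(q_i-\tau)_+-(\hat p_i-\tau)_+\big|\le d^{-\beta/4}.\tag{5}$$
> If there is none, it returns the uniform distribution.

**Theorem 3.3.** Algorithm 1 is private.

*Proof.* Fix the labels. Replacing a record changes at most two counts, each by one. The histogram thus has $\ell_1$-sensitivity $2$.

By (4), $|a_s^{c+1}-a_s^c|\le|1-a_s|$. The real and imaginary parts of the values $a_{s_i}^{c_{ij}}/|1-a_{s_i}|$ therefore have total $\ell_1$-sensitivity at most $2\sqrt2<3$. Each of the two messages uses a budget of at most $\varepsilon_j/2$. ∎

### 3.4 Accuracy Analysis

**Lemma 3.4.** With probability $1-o(1)$, the true distribution $p$ satisfies (5).

*Proof.* Fix a frequency $s$, and drop the subscripts from $a_s$, $A_l$ and $N_l^*$. The estimate $\hat U(s)$ has three sources of error.

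*Labels and noise.* Given the data, the mean of $\hat U(s)$ is

$$V=\mathbb E_A\sum_ia^{\sum_{j\in A}c_{ij}}.$$

When $s_i=s$, the noise in $Y_{ij}$ has variance $144|1-a|^2/\varepsilon_j^2$. By (4), this is at most the value $v_j$ in Lemma 3.1. Since $|a|\le1$, expanding the square gives

$$\mathbb E\Big[\,\big|\mathbb E_A\textstyle\prod_{j\in A}Y_{ij}\big|^2\ \Big|\ \text{data},\,s_i=s\Big]\le\mathbb E\displaystyle\prod_{j\in A\cap A'}(1+v_j)\le d^{1/8}.$$

Labels and noise are independent across symbols. Hence $\mathbb E|\hat U(s)-V|^2\le d\,|\mathcal S|\,d^{1/8}\le d^{1.2}$.

*Sampling.* For fixed $A$, one record changes the sum in $V$ by at most $2|1-a|$. The Efron–Stein inequality and convexity give $\operatorname{Var}V\le4|s|^2/N^*$.

*Bias.* We have $\mathbb EV=\mathbb E_A\sum_i\zeta_i^{n_A}$, where $\zeta_i=1-p_i+ap_i=1-sp_i/N^*$ and $|\zeta_i|\le1$. Consequently,

$$|\zeta_i^{n_A}-\zeta_i^{N^*}|\le d^{-1/20}|s|p_i,\qquad|\zeta_i^{N^*}-e^{-sp_i}|\le\min\Big\{2,\frac{|s|^2p_i^2}{2N^*}\Big\}\le\frac{|s|p_i}{\sqrt{N^*}}.$$

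The second bound uses $|e^{-z}-1+z|\le|z|^2/2$ for $\operatorname{Re}z\ge0$.

Altogether, the root mean squared error of $\hat U(s)$ is at most

$$d^{0.6}+|s|\big(d^{-1/20}+3/\sqrt{N^*}\big)\lesssim Ld^{-1/20}/\tilde\Delta .$$

Chebyshev's inequality and a union bound over $\mathcal S$ prove the first condition in (5).

For the second condition, write $\rho_j=\rho_j(\Delta)$. The estimate $\hat p_i$ is unbiased. Using $\rho_j^2\le\rho_j$, $\rho_j^2/\varepsilon_j^2\le\rho_jn_j\Delta$ and Lemma 2.1(3), we obtain

$$\operatorname{Var}\hat p_i\le\frac{p_i+32\Delta}{\sum_j\rho_jn_j}\le d^{2\gamma}\Delta(p_i+\Delta).$$

If $p_i\ge\tau/2$, the $i$-th summand in (5) is at most $|\hat p_i-p_i|$, whose mean is at most $2d^{\gamma-\beta/2}p_i$. Otherwise, the summand is at most $2(\hat p_i-p_i)^2/\tau$. The expected sum is thus at most

$$2d^{\gamma-\beta/2}+2d^{2\gamma-\beta}(1+d\Delta)=o(d^{-\beta/4}),$$

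and Markov's inequality completes the proof. ∎

*Proof of Theorem 2.2(1).* On the event of Lemma 3.4, both $p$ and $q$ satisfy (5). This event does not depend on $\varphi$. Write

$$\varphi(y)=\varphi_0(y)+\varphi\big(\tau+(y-\tau)_+\big).$$

The second term contributes at most $2d^{-\beta/4}$ to $|\Phi(p)-\Phi(q)|$.

Replacing $\varphi_0$ by the sum in Lemma 3.2 costs at most $2\omega_{1/C}(\varphi)+3d^{-\beta/2}$ for each of $p$ and $q$. By (5), the two resulting sums differ by at most $2d^{8\beta-1/40}$. The total is at most $4\omega_{1/C}(\varphi)+d^{-\gamma}$. ∎

## 4 Interactive Protocols

We use the product structure of transcripts [2, 16]. Grouping the conditional densities of the messages by sender shows that the transcript $\mathbf m$ has density $\prod_jf_j(D_j;\mathbf m)$ with respect to a fixed measure.

Privacy makes the transcript laws on all inputs mutually absolutely continuous. There are finitely many inputs. We may therefore assume that every $f_j$ is positive, and that it changes by a factor of at most $e^{\varepsilon_j}$ when one record changes.

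### 4.1 The Information about One Symbol

Fix $b\in[1/2,1]$ and two symbols. Suppose that $m_j\le n_j$ specified records of holder $j$ are *free*, and that all other records are fixed. Each free record independently equals the first symbol with probability $y/b$, and equals the second otherwise.

The transcript law $Q_y$ is a polynomial in $y$. It thus extends to a complex measure $Q_z$ for $z\in\mathbb C$. Let $\|\cdot\|_1$ denote the total variation norm, and put $\kappa=e^{-15}$.

**Lemma 4.1.** Suppose $\bar x\le1/8$, and let $y_0=x+\kappa h(x)$. For every private protocol,

$$\|Q_z\|_1\le\sqrt d\qquad\text{whenever }|z-y_0|\le2\kappa h(x).$$

*Proof.* Use the notation of (2) at $\bar x$, so that $u_j=n_jh(x)^2/\bar x$. Note that $\kappa\bar x\le y_0\le2\bar x$. Expectations over records are taken at $y_0$.

Let $\Lambda_j$ be the complex likelihood ratio of holder $j$'s free records at $z$, relative to $y_0$. Then $\mathbb E\Lambda_j=1$, and

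$$\mathbb E|\Lambda_j|^2=\Big(1+\frac{|z-y_0|^2}{y_0(b-y_0)}\Big)^{m_j}\le e^{16\kappa u_j}.\tag{6}$$

**Step 1: one holder with $\rho_j<1$.** Fix $\mathbf m$, and normalize $\bar f_j=f_j/\mathbb Ef_j$. Reveal the free records one at a time.

Given the earlier records, the ratio of successive conditional expectations of $\bar f_j$ has mean one. Its two possible values are within a factor $e^{\varepsilon_j}$ of each other. Its variance is therefore at most $(y_0/b)(e^{\varepsilon_j}-1)^2\le12\varepsilon_j^2\bar x$. Multiplying the second moments gives

$$\operatorname{Var}\bar f_j\le e^{12\rho_j}-1\le e^{12}\rho_j .$$

Put $R_j(\mathbf m)=\mathbb E[\Lambda_j\bar f_j]$. Then $R_j-1=\mathbb E[(\Lambda_j-1)(\bar f_j-1)]$. By Cauchy–Schwarz, (6) and $16\kappa e^{12}\le1$,

$$|R_j-1|^2\le e^{12}\rho_j(e^{16\kappa u_j}-1)\le\rho_j(e^{u_j}-1)=e^{\psi_j}-1 .$$

For every transcript, we obtain the affine bound

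$$|R_j|^2\le e^{\psi_j}-2+R_j+\overline{R_j}.\tag{7}$$

**Step 2: combining these holders.** Temporarily fix the datasets of all holders with $\rho_j=1$, and let products run over the other holders. Then $dQ_z/dQ_{y_0}=\prod_jR_j$.

Choose one of $1,R_j,\overline{R_j}$ for each $j$. The product of these choices has mean one under $Q_{y_0}$. Indeed, this mean is the total mass of the transcript measure when holder $j$ uses the parameter $y_0$, $z$ or $\bar z$, respectively. That measure is a combination of probability measures with weights summing to one.

Multiplying the inequalities (7) and expanding gives

$$\|Q_z\|_1^2\le\mathbb E_{Q_{y_0}}\prod_j|R_j|^2\le\prod_{j:\,\rho_j<1}e^{\psi_j}.$$

No independence between the $R_j$ is needed, so this holds under arbitrary interaction.

**Step 3: the remaining holders.** Average over their datasets with the weights $\Lambda_j$. By (6), each such holder multiplies the norm bound by at most $\mathbb E|\Lambda_j|\le e^{u_j/2}=e^{\psi_j/2}$. Equation (2) now gives $\|Q_z\|_1\le e^{L/2}$. ∎

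### 4.2 The Lower Bound

**Theorem 4.2.** Let $0\le x\le d^{-0.95}$. Let $\nu$ be a signed measure on $[x,x+\kappa h(x)]$ that annihilates polynomials of degree at most $K$ and has $\int(y+1/d)\,d|\nu|=1$. Let $\varphi$ be 1-Lipschitz, and put $E=|\int\varphi\,d\nu|$.

Then every private protocol has, for some $p$, error greater than $E/10-d^{-\gamma}$ with probability at least $2/5$. The entries of $p$ can be taken in $\{0\}\cup\operatorname{supp}\nu\cup[1/4,1]$.

*Proof.* **The priors.** The positive and negative parts $\nu_\pm$ have equal mass, which is at most $d$. Complete $\nu_\pm/(4d)$ to probability measures $\mu_\pm$ by adding an atom at zero. Then $\mu_+-\mu_-=\nu/(4d)$. Both measures are supported in $[0,d^{-0.9}]$, and they have the same mean, which is at most $1/(4d)$.

Under the prior $\pm$, draw $p_1,\dots,p_{d-1}$ independently from $\mu_\pm$, and give the remaining mass to symbol $d$. If the draws sum to more than $3/4$, use the point mass at $d$ instead. By a Chernoff bound, any $d-1$ independent draws from these two measures sum to more than $1/2$ with probability at most $\exp(-d^{0.9}/12)$.

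**Indistinguishability.** We change the prior one coordinate at a time. At coordinate $i$, condition on the other $d-2$ draws, and let $b$ be one minus their sum. Except with the probability above, $b\ge1/2$.

Condition also on the positions and values of all records outside $\{i,d\}$. Their law does not depend on $p_i$. The remaining records are free in the sense of Section 4.1, with $y=p_i$.

By Lemma 4.1 and Cauchy's formula, the $r$-th Taylor coefficient of $Q_y$ at $y_0$ has norm at most $\sqrt d\,(2\kappa h(x))^{-r}$. The measure $\nu$ is supported within $\kappa h(x)$ of $y_0$, and it annihilates the terms with $r\le K$. Hence

$$\Big\|\int Q_y\,d(\mu_+-\mu_-)(y)\Big\|_1\le\sqrt d\,2^{-K}\le d^{-2}.$$

Summing over the coordinates, the transcript laws under the two priors are at distance $o(1)$.

**Separation.** Both $\sum_{i<d}p_i$ and $\sum_{i<d}\varphi(p_i)$, computed from the draws, have variance at most $d^{-0.9}$. With probability $1-o(1)$, the value $\Phi(p)$ is therefore within $2d^{-0.4}$ of

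$$\Phi_\pm=(d-1)\int\varphi\,d\mu_\pm+\varphi\Big(1-(d-1)\int y\,d\mu_\pm\Big).$$

Since the means agree, $|\Phi_+-\Phi_-|=(d-1)E/(4d)\ge E/5$. An estimate with error at most $E/10-d^{-\gamma}$ would thus identify the prior. Under one of the priors, the estimate must fail with probability at least $1/2-o(1)$. ∎

*Proof of Theorem 2.2(2).* Lemma 2.1 gives $h_C\le h/\sqrt C\le\kappa h$. For a window with $x\le d^{-0.95}$, apply Theorem 4.2 to the measure provided by (A4). On any other window, a constant polynomial has weighted error at most $h(x)/x\le\sqrt{\Delta/x}\le d^{-\gamma}$, so the bound is trivial. ∎

## 5 Entropy, Density and the Sorted Distribution

**Theorem 5.1.** Assume that $\varepsilon_j\ge d^{-\gamma/2}$ for all $j$.

1. If $d/(N_0L)\in[d^{-\gamma/2},1]$, the minimax error for entropy is $\asymp d/(N_0L)$. The same holds for the mutual information of two attributes with domain sizes $d_1$ and $d_2$, where $d=d_1d_2$ and $\min\{d_1,d_2\}$ exceeds an absolute constant.
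2. Suppose that nonzero probabilities are at least $1/d$, and put $z=\sqrt{N_0L/d}$. If $z$ lies between a sufficiently large constant and a sufficiently small constant times $L$, the minimax error for the density $|\operatorname{supp}p|/d$ is $e^{-\Theta(z)}$.
3. If $\sqrt{d/(N_1L)}\in[d^{-\gamma/2},1]$, this is the order of the minimax error for $\sum_i|p_i-1/d|$. It is also the order of the minimax $\ell_1$ error for the sorted vector of probabilities.

*Proof.* In each case $N_0\ge d/L$, so Theorem 2.2 applies. By Lemma 2.1, scaling the sizes by $C$ or $1/C$ changes $\Delta$, $N_0$ and $N_1$ by constant factors. When computing $\omega$, we therefore omit the subscript, which is $1/C$ for upper bounds and $C$ for lower bounds.

**A measure for parts 1 and 2.** Put $a=\Delta/(4K^2)\asymp1/(N_0L)$, and $y_r=a(1+r^2)$ for $0\le r\le K$. Define a signed measure $\mu$ on $\{0,y_0,\dots,y_K\}$ by partial fractions:

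$$R(s)=\frac1s\prod_{r=0}^K\frac{y_r}{y_r+s}=\int\frac{d\mu(y)}{y+s}.$$

Since $R(s)=O(s^{-K-2})$ at infinity, $\mu$ annihilates polynomials of degree at most $K$. Its weight at zero is one. Using $\prod_{k\ne r}|k^2-r^2|\ge(K!)^2/2$, we get

$$|\mu(\{y_r\})|=\prod_{k\ne r}\frac{1+k^2}{|k^2-r^2|}\le\frac{2}{1+r^2}\prod_{k\ge1}(1+k^{-2})\le\frac8{1+r^2}.$$

Thus $\|\mu\|_1\lesssim1$.

Following Wu and Yang [20], shift $\mu$ by some $\delta\in(0,\Delta/2]$, divide it by $y$, and add an atom at zero to make the total mass vanish. The resulting measure $\nu_\delta$ is supported on $\{0\}\cup[\delta,\Delta]$ and annihilates polynomials of degree at most $K$. It satisfies

$$\int(y+1/d)\,d|\nu_\delta|\lesssim1+\frac1{d\delta}.\tag{8}$$

**Entropy.** Let $\varphi(y)=-y\log y$. A window with $x<\Delta$ lies in $[0,2\Delta]$, where (A3) gives uniform error $O(a)$. Any other window lies in $[x,2x]$, where the Taylor series at $3x/2$ gives error $O(x3^{-K})$. Hence $\omega(\varphi)\lesssim da+d^{-4}$.

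Conversely,

$$\int\varphi\,d\nu_a=-\int\log(y+a)\,d\mu(y)=\int_a^\infty R(s)\,ds\ge aR(2a)\gtrsim1 .$$

By (8) and (A4), $\omega(\varphi)\gtrsim\min\{1,da\}$.

The function $-y\log(y+d^{-2})$ is $3L$-Lipschitz and within $d^{-2}$ of $\varphi$. Applying Theorem 2.2 to it, after rescaling, adds only $O(Ld^{-\gamma})$ to the bounds. This is negligible in the stated range.

**Mutual information.** For the upper bound, estimate the three entropies with budgets $\varepsilon_j/3$, padding each marginal alphabet to size $d$. The smaller budgets replace $N(x)$ by $N(x/9)$, so they increase $\Delta$ by a factor of at most $9$.

For the lower bound, suppose $\min\{d_1,d_2\}\ge C_0$, and give each holder three independent datasets of size $n_j$. Run a mutual information protocol on the first. Use the other two to estimate the marginal entropies, on alphabets of size $\lceil d/C_0\rceil$.

By (2) at $x=\Delta$, where $u_j=n_j\Delta$, a smaller alphabet has a smaller $\Delta$. The marginal errors are therefore $O(d/(C_0N_0L))$, with probability $1-o(1)$.

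The three estimates determine an estimate of the joint entropy, which fails with probability at most $1/3+o(1)$. By Theorem 4.2 and the entropy calculation, its error is $\gtrsim d/(N_0L)$. For large $C_0$, the mutual information protocol must have error of this order.

**Density.** The range of $z$ ensures that $1/d\le\Delta/2$. Put $v=1/(da)\asymp z^2$. On the allowed distributions, the density is $\Phi$ for $\varphi(y)=\min\{y,1/d\}$. The product formula for $\sinh$ gives

$$\int\varphi\,d\nu_{1/d}=\frac{R(1/d)}d=\prod_{r=0}^K\Big(1+\frac v{1+r^2}\Big)^{-1}\ge e^{-5\sqrt v}.$$

Theorem 4.2 and (8) give the lower bound, using only allowed distributions.

For the upper bound, let $T$ be the Chebyshev polynomial of degree $K$ for $[1/d,2\Delta]$, normalized so that $T(0)=1$. Then $|T|\le2e^{-cz}$ on that interval, for an absolute $c>0$, and $|T|\le1$ on $[0,2\Delta]$. Take

$$\varphi(y)=\big(1-T(\min\{y,2\Delta\})\big)/d .$$

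By (A1), this function is $O(L^2)$-Lipschitz, and $\Phi(p)$ is within $2e^{-cz}$ of the density. On windows with $x<\Delta$ it is a polynomial. On the others it is within $2e^{-cz}/d$ of a constant. Thus $\omega(\varphi)\le2e^{-cz}$, and Theorem 2.2(1) gives the claim.

**Sorted distribution: upper bound.** Let $\varphi$ be 1-Lipschitz, and put $x^*=\max\{\Delta,1/d\}$. Consider a window with $x\ge\Delta$, or any window if $\Delta\le1/d$. By (A2) and Lemma 2.1, its weighted error is

$$\lesssim\frac{h(x)}{K(x+1/d)}\le\frac{h(x^*)}{Kx^*}\lesssim\sqrt{\frac d{N_1L}}.$$

In the remaining case $N_1=N_0$, and the window lies in $[0,2\Delta]$. There (A2) gives error $\lesssim\sqrt{y\Delta}/K+\Delta/K^2$. Dividing by $y+1/d$ yields the same bound.

By Kantorovich–Rubinstein duality, the $\ell_1$ distance between the sorted versions of $p$ and $q$ is the supremum of $\Phi(p)-\Phi(q)$ over 1-Lipschitz $\varphi$. The simultaneous guarantee of Theorem 2.2(1) proves both upper bounds in part 3.

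**Sorted distribution: lower bound.** An estimate of the sorted vector gives an equally accurate estimate of the distance to uniformity. It therefore suffices to treat $\varphi(y)=|y-1/d|$.

If $\Delta\le2/d$, choose $x$ with $x+h(x)/2=1/d$. This window has length $\asymp h(1/d)$, and on it $y+1/d\le3/d$. By (A3),

$$\omega(\varphi)\gtrsim d\,h(1/d)/K\asymp\sqrt{d/(N_1L)} .$$

If $\Delta>2/d$, write $1/d=\Delta\sin^2\vartheta$ with $0<\vartheta<\pi/4$. Fix a nonzero even Schwartz function $g$ whose Fourier transform is nonnegative and supported in $\{1\le|\xi|\le2\}$. The number $c_g=\int|t|g(t)\,dt$ is a nonzero multiple of $\int\hat g(\xi)\xi^{-2}\,d\xi$, so $c_g\ne0$.

For $\Omega\ge2K$, let $\nu$ be the image of $g(t)\,dt$ under $t\mapsto\Delta\sin^2(\vartheta+t/\Omega)$. Under this map, a polynomial of degree at most $K$ has frequencies in $[-1,1]$. Hence $\nu$ annihilates it. Taylor's formula gives

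$$\int\varphi\,d\nu=\Delta\Big(\frac{c_g\sin2\vartheta}\Omega+O(\Omega^{-2})\Big),\qquad\int(y+1/d)\,d|\nu|\lesssim\Delta(\vartheta^2+\Omega^{-2}).$$

Take $\Omega=\max\{2K,C_1/\vartheta\}$ for a large constant $C_1$. By (A4),

$$\omega(\varphi)\gtrsim\frac1{\Omega\vartheta}\asymp\min\Big\{1,\frac{\sqrt{d\Delta}}K\Big\}\asymp\sqrt{\frac d{N_1L}} .$$

Theorem 2.2(2) completes the proof. ∎

### 5.1 Discussion

We now verify (1). For equal holders, put $r=L/M$ and $\lambda=m\Delta=mL/N_0$. Equation (2) becomes

$$\min\{1,\varepsilon^2\lambda\}\,(e^\lambda-1)=e^r-1 .$$

- If $r\le\varepsilon^2$, then $\lambda\le2$, and so $\varepsilon^2\lambda^2\asymp r$.
- If $r\ge\varepsilon^2$, the equation forces $\lambda\ge r$ and $\lambda(e^\lambda-1)\ge r/\varepsilon^2$. Its left side exceeds its right side at $\lambda=r+\log(r/\varepsilon^2)+1$. Hence $\lambda\asymp r+\log(2r/\varepsilon^2)$.

These two cases give (1). In particular, $N_0\asymp Mm$ exactly when $M\lesssim\log d/\log(2/\varepsilon)$.

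The analysis in [7] requires $\varepsilon^2m\gg d$, which in our notation makes $\rho_j(1/d)=1$. With few holders, no such requirement is needed: the optimal non-private rate for entropy is attained even when all the holders together have fewer than $d$ records.

The cost of distribution also depends on the property. Entropy and density are governed by symbols of probability at most $\Delta$, and hence by $N_0$. Once $\Delta<1/d$, the sorted distribution is governed by $N(1/d)$, which can be much larger.

## 6 Conclusions & Future Work

For additive symmetric properties on large alphabets, the dataset sizes and privacy budgets matter only through the function $N$. One round of messages lets the analyst publish a distribution that serves all these properties. Above an error of order $d^{-\gamma}$, neither interaction nor advance knowledge of the property saves more than constant factors.

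Our results have several limitations. The constants are far from practical, and we give no running-time bound for the fitting step (5). We do not treat budgets or errors below a small negative power of $d$, where the parametric terms of the risk may matter. The lower bound uses pure differential privacy, and all holders sample from the same distribution.

Finally, learning a Bayesian Network requires many scores on overlapping sets of attributes. Theorem 5.1 gives the optimal accuracy for one score. The best way to share a privacy budget among many scores remains open.
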